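\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{Remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\en}{\varepsilon_n}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{Convergence and pruning times of variational Bayes for truncated enriched Dirichlet process mixtures of unit-variance normals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

Abstract:
Variational Bayes is used as a quick first pass for Dirichlet process mixtures (DPM) and enriched Dirichlet process mixtures (EDPM), in the expectation that coordinate ascent finds the clusters and empties the surplus components. We study both claims for unit-variance normal location kernels, with a fixed truncation, a fixed start with positive weights, and $n\to\infty$ observations from a $K$-component mixture of these kernels. For a DPM on the line, every start with at least $K$ distinct means gives Hellinger error $O_P(\sqrt{\log n/n})$ after $\sqrt n$ iterations, with no separation condition. In the plane this fails. There is one finite mixture for which every truncation with at least six outer components has an open set of starts that stay near a wrong density forever, if the base measure is diffuse enough. Emptying is much slower than fitting. For an open set of starts that converge to the truth, the weights are asymptotically constant for $1\ll t\ll n/\log n$ iterations. For a DPM, and for an EDPM whose true components have distinct outcome means, these weights then follow an explicit differential equation in $t/n$ until one of them vanishes. In these cases, removing a duplicate component takes at least order $n$ iterations.

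\section{Introduction}

The Dirichlet process mixture (DPM) is a standard Bayesian model for an unknown density. The enriched Dirichlet process mixture (EDPM) of \cite{wade11,wade14} adapts it to regression by nesting covariate clusters inside outcome clusters. For computation, both are often truncated to finitely many components \cite{ij,burns}.

Bhadra and Daniels \cite{bd} propose to run variational Bayes (VB) first. Its estimates of the concentration parameters determine a truncation with $N$ outer components and $M_k$ inner components within the $k$th, and its fit initializes a Gibbs sampler. Like other uses of VB for these models since \cite{bj}, this is most useful if coordinate ascent variational inference (CAVI) finds the clusters and quickly empties the components it does not need. Both are questions about the path of the algorithm.

Much of the theory of VB for mixtures concerns the global optimum. \cite{ww} showed that its treatment of redundant components changes when the Dirichlet parameter crosses $(d+1)/2$ in dimension $d$, and \cite{weak} studies weak limits of such optima. For the iteration, \cite{wt} proved local convergence when the number of components is correct, and \cite{ccp} give contraction results that apply locally to two-component normal mixtures. In practice, birth and merge moves are added to escape poor solutions \cite{hs}.

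More is known about the EM algorithm, which is the large sample limit of CAVI. For symmetric two-component mixtures it converges globally \cite{xhm16,dtz}, and treating the weights as unknown can help \cite{xhm18}. With three components of fixed equal weight there are bad local maxima, even on the line \cite{jin}. Gradient versions of EM with surplus components converge globally for a single normal \cite{xfd} and for well separated mixtures \cite{zxfd}. Surplus components also slow EM down \cite{dwivedi}.

In this paper we follow CAVI itself over an unbounded number of iterations. The kernel is a unit-variance normal with unknown location, the data come from a mixture of such kernels, and the truncation and the start are fixed as $n\to\infty$. There are three main results.
\begin{enumerate}
\item For a DPM on the line and a truth with $K$ components, CAVI reaches a nearly parametric rate in $\sqrt n$ iterations from \emph{every} start with positive weights and at least $K$ distinct means (Theorem \ref{thm:line}). We know of no earlier global convergence theorem, for CAVI or EM, that allows any $K$ without a separation condition.
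\item In the plane, no amount of over-truncation gives such a guarantee. One finite mixture traps CAVI from an open set of starts, for every $N\ge6$ and all $M_k$, when the base measure is diffuse enough (Theorem \ref{thm:plane}).
\item From an open set of starts, which we call balanced, no component is emptied in $o(n/\log n)$ iterations. For a DPM, or when the true outcome means are distinct, we find the exact limit of the weights on the time scale $n$, up to the first extinction (Theorem \ref{thm:ode}). For a DPM fitted to a single normal, every start is balanced.
\end{enumerate}

We use several existing ideas: the gradient function of \cite{lindsay}, the counting of sign changes in mixture residuals \cite{shaked,lr}, second order identifiability \cite{chen}, and the \L ojasiewicz argument for finite path length \cite{ama}.

In Section \ref{sec:model} we specify the model. In Section \ref{sec:vb} we give the algorithm and its basic properties. Section \ref{sec:conv} treats convergence of the fitted density. Section \ref{sec:prune} treats pruning and its consequences for choosing $N$ and $M_k$. Section \ref{sec:disc} lists what remains open.

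\section{The EDPM and its truncation}\label{sec:model}

An observation is $Z=(Y,X)\in\R\times\R^{d-1}$. Let $\phi$ be the standard normal density on $\R^d$, and write $f_G=\phi*G$. A \emph{cell} is a pair $c=(k,j)$ with $k\le N$ and $j\le M_k$. The truncated EDPM of \cite{bd}, with location kernels, is
\begin{gather*}
Z_i\mid P\stackrel{iid}{\sim}f_P,\qquad P=\sum_{k=1}^N\sum_{j=1}^{M_k}p^\theta_k\,p^\psi_{j|k}\,\delta_{(\theta_k^*,\psi^*_{j|k})},\\
p_k^\theta=V_k\prod_{l<k}(1-V_l),\qquad p^\psi_{j|k}=V_{j|k}\prod_{l<j}(1-V_{l|k}).
\end{gather*}
Here $V_N=V_{M_k|k}=1$. The other variables are independent given the concentrations, with
\[
V_k\sim Beta(1,\alpha_0),\quad V_{j|k}\sim Beta(1,\alpha_k),\quad \theta_k^*\sim N(0,\tau^{-1}),\quad \psi^*_{j|k}\sim N(0,\tau^{-1}I).
\]
Each concentration $\alpha_0,\dots,\alpha_N$ is either fixed or has an independent $Gamma(\gamma_1,\gamma_2)$ prior with $\gamma_1,\gamma_2>0$. The model is a \emph{DPM} when every $M_k=1$.

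The data are i.i.d.\ with law $P_0$ and density $f_0=f_{G_0}$, where $G_0$ has compact support. We call $G_0$ \emph{finite} if $G_0=\sum_{s=1}^K\pi_s\delta_{a_s}$ with distinct $a_s$ and positive $\pi_s$. Some results use the following condition.
\begin{quote}
(U) The model is a DPM, or $a_1,\dots,a_K$ have distinct first coordinates.
\end{quote}
We put $\beta=1/2$ under (U), and $\beta=1/(4N+4)$ otherwise. Also let
\[
H(G)=\|\sqrt{f_G}-\sqrt{f_0}\|_2,\quad \KL(G)=P_0\log\frac{f_0}{f_G},\quad \ell_n(G)=\sum_i\log f_G(Z_i),
\]
and $\en=\sqrt{\log n/n}$, $R_n=2\sqrt{\log n}$. Constants $C$ and $\kappa>0$ may change from line to line. They may depend on the model, $G_0$ and the start, but not on $n$ or the iteration. For an array $w_{kj}$ we write $w_k=\sum_jw_{kj}$, $w_{\ge l}=\sum_{k\ge l}w_k$ and $w_{k,\ge l}=\sum_{j\ge l}w_{kj}$.

\section{Coordinate ascent for a truncated EDPM}\label{sec:vb}

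We use the usual fully factorized family, with one factor for each allocation and each parameter. A \emph{start} consists of positive weights $w^0=v^0$ summing to one, means $\xi^0_{kj}=(\theta^0_k,\psi^0_{kj})$, and positive values for any random concentrations. Iteration $t+1$ is as follows.
\begin{enumerate}
\item Set the allocation probabilities $q_{ic}\propto v_c^t\,\phi(Z_i-\xi_c^t)$. Let $n_c=\sum_iq_{ic}$ and $w_c^{t+1}=n_c/n$.
\item Give $\theta_k^*$ and $\psi^*_{j|k}$ normal factors with precisions $n_k+\tau$ and $n_{kj}+\tau$, and means
\[
\theta_k^{t+1}=\frac{\sum_{i,j}q_{i,kj}Y_i}{n_k+\tau},\qquad \psi_{kj}^{t+1}=\frac{\sum_iq_{i,kj}X_i}{n_{kj}+\tau}.
\]
For $k<N$ set $q(V_k)=Beta(1+n_k,\alpha_0+n_{\ge k+1})$, and for $j<M_k$ set $q(V_{j|k})=Beta(1+n_{kj},\alpha_k+n_{k,\ge j+1})$. A random concentration is replaced here by its current variational mean.
\item If $\alpha_0$ is random, set $q(\alpha_0)=Gamma(\gamma_1+N-1,\gamma_2-E_q\log p_N^\theta)$. Treat a random $\alpha_k$ in the same way, using $M_k$ and $p^\psi_{M_k|k}$.
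\end{enumerate}
The weights for the next allocation step are $v_c^{t+1}=\omega_c/\sum_{c'}\omega_{c'}$, where
\[
\log\omega_{kj}=E_q\log(p_k^\theta p^\psi_{j|k})-\frac1{2(n_k+\tau)}-\frac{d-1}{2(n_{kj}+\tau)}.
\]
The fitted mixing measure is $G^t=\sum_cv_c^t\delta_{\xi_c^t}$. Let $\F_t$ be the evidence lower bound (ELBO) after iteration $t\ge1$. We measure the size of a step by
\[
S_t^2=\sum_c\Big(\sqrt{w_c^{t+1}}-\sqrt{w_c^t}\Big)^2+\sum_cw_c^{t+1}|\xi_c^{t+1}-\xi_c^t|^2.
\]
Pruning will be governed by the functions
\begin{equation}\label{eq:b}
b_{kj}(w)=\frac{\frac12+\alpha_0\one\{k=N\}-\alpha_k}{w_k}-\sum_{l\le k}\frac1{w_{\ge l}}
+\frac{1-\frac d2+\alpha_k\one\{j=M_k\}}{w_{kj}}-\sum_{l\le j}\frac1{w_{k,\ge l}}.
\end{equation}

\begin{lemma}\label{lem:elbo}
Suppose $\max_i|Z_i|\le R_n$ and $n$ is large. At every iteration $t\ge1$:
\begin{enumerate}
\item[(a)] If $n_c\ge1$, then $\log\omega_c=\log w_c^t+\{b_c(w^t)+\frac12-\alpha_0\}/n+O(n_c^{-2})$, with the concentrations used in step 2.
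\item[(b)] $\sum_c\omega_c=1-O(1/n)$ and $|v_c^t-w_c^t|\le C/n$. Also $\exp E_q\log(p^\theta_kp^\psi_{j|k})\le w^t_{kj}+C/n$, where this last $C$ does not depend on $\tau$.
\item[(c)] $\F_t\le\ell_n(G^t)\le\F_{t+1}+C\log n$.
\item[(d)] $\F_{t+1}-\F_t\ge nS_t^2/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Psi$ be the digamma function. Since $\Psi(x+1)=\Psi(x)+1/x$, the beta expectations telescope to
\begin{equation}\label{eq:digamma}
E_q\log p_k^\theta=\Psi(1+n_k+\alpha_0\one\{k=N\})-\Psi(\alpha_0+n)-\sum_{l\le k}\frac1{\alpha_0+n_{\ge l}}.
\end{equation}
The same formula holds within each outer component. The concentrations are bounded above, and every count in the formula for $\omega_c$ is at least $n_c$. So $\Psi(x+a)=\log x+(a-\frac12)/x+O(x^{-2})$ gives (a).

By (a), $\omega_c\ge w^t_c-C/n$, and this is trivial if $n_c<1$. Jensen's inequality gives $\sum_c\omega_c\le1$. Hence $\omega_c=w^t_c+O(1/n)$ for all $c$. The same argument applies without the two variance terms. This proves (b).

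After step 1 of iteration $t+1$, the ELBO equals
\[
\ell_n(G^t)+n\log\textstyle\sum_c\omega_c-Q,
\]
where $Q\ge0$ is the Kullback--Leibler divergence of the parameter factors from the prior. This value lies between $\F_t$ and $\F_{t+1}$, so (c) follows if $Q\le C\log n$.

The normal factors contribute $O(\log n)$ because $|\xi^t_c|\le2R_n$. A beta factor is $Beta(1,\alpha)$ tilted by $V^{n'}(1-V)^{n''}$ with $n'+n''\le n$. If $\hat V$ maximizes the tilt, then the tilt is at least a quarter of its maximum on $(1-1/n)\hat V+[1/(4n),3/(4n)]$. This interval has prior mass at least $\alpha n^{-C}$. So the divergence from $Beta(1,\alpha)$ is at most $C\log n+\log(1/\alpha)$, which settles fixed concentrations.

For a random concentration, use $-E_q\log(1-V)\le1/\alpha+C\log n$. With $m$ free sticks, the updated mean $\alpha'$ satisfies
\[
1/\alpha'\le\{\gamma_2+m(1/\alpha+C\log n)\}/(\gamma_1+m).
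\]
Hence $1/\alpha\le C\log n$ at all iterations. Step 3 minimizes $Q$ over $q(\alpha)$, so we may bound $Q$ by replacing $q(\alpha)$ with its prior. This adds at most $C(\log n+1/\alpha)$ to the previous bound, and (c) follows.

Finally, updating a factor raises the ELBO by the divergence of the old factor from the new one. By the log-sum inequality, step 1 gains at least $n\sum_cw_c^t\log(w^t_c/w_c^{t+1})$. This is at least $n$ times the first sum in $S_t^2$. The normal factors gain at least $n/2$ times the second sum.
\end{proof}

Define the gradient function and its associated map by
\[
D_G(\xi)=P_0\frac{\phi(Z-\xi)}{f_G(Z)},\qquad T_G(\xi)=\xi+\nabla\log D_G(\xi).
\]
Then $T_G(\xi)$ is the mean of the density proportional to $\phi(\cdot-\xi)f_0/f_G$. The Jacobian of $T_G$ is the covariance of that density, so it is positive definite. Let $\hat D_G$ and $\hat T_G$ be the versions with sample averages in place of $P_0$. With $G=G^t$ and $n_c=nw_c^{t+1}$, the updates read
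\begin{equation}\label{eq:update}
w_c^{t+1}=v_c^t\hat D_G(\xi^t_c),\quad \psi_c^{t+1}=\frac{n_c}{n_c+\tau}\hat T_G^\psi(\xi^t_c),\quad
\theta_k^{t+1}=\sum_j\frac{n_{kj}}{n_k+\tau}\hat T_G^\theta(\xi^t_{kj}).
\end{equation}

\begin{lemma}\label{lem:event}
Fix a compact convex set $B$ with nonempty interior. Let $\mathcal G_n$ be the set of probability measures with at most $\sum_kM_k$ atoms, all of norm at most $2R_n$. With probability tending to one, $\max_i|Z_i|\le R_n$ and every $G\in\mathcal G_n$ satisfies
\begin{gather}
\ell_n(G)\le\ell_n(G_0)-nH^2(G)/2+C\log n,\label{eq:lik}\\
\|\hat D_G-D_G\|_{C^3(B)}\le C\en\quad\text{if }G(B)\ge1/2.\label{eq:dev}
\end{gather}
Moreover, $\|D_G-1\|_{C^3(B)}\le CH(G)$ for every probability measure with $G(B)\ge1/2$.
\end{lemma}

\begin{proof}
The bound on $\max_i|Z_i|$ is a normal tail bound. For fixed $G$,
\[
E\exp\{(\ell_n(G)-\ell_n(G_0))/2\}\le e^{-nH^2(G)/2}.
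\]
There is a set of $n^C$ measures such that every $G\in\mathcal G_n$ has a member $G'$ with atoms within $n^{-2}$ of its own and weights at least $1-1/n$ times its own. Then $\ell_n(G)\le\ell_n(G')+C$ and $H^2(G')\ge H^2(G)/2-C/n$. Markov's inequality and a union bound give \eqref{eq:lik}.

If $G(B)\ge1/2$, then $f_G(z)\ge\kappa\phi(z)e^{-C|z|}$. So for $\xi\in B$ and any derivative $\partial$ in $\xi$ of order at most three, $|\partial\phi(z-\xi)|/f_G(z)\le Ce^{C|z|}$. Restricted to $|z|\le R_n$, these functions have bounded variance, supremum $n^{o(1)}$, and Lipschitz constant at most $n^C$ in $\xi$ and the parameters of $G$. The restriction changes their means by $o(1/n)$. Bernstein's inequality on a net of polynomial size gives \eqref{eq:dev}.

The last claim is the Cauchy--Schwarz inequality applied to $\partial(D_G-1)=\int\partial\phi(z-\xi)(f_0-f_G)/f_G\,dz$.
\end{proof}

From now on we work on this event. Put $\Gamma_t=\{\ell_n(G_0)-\F_t\}/n+C_0\en^2$. For a large constant $C_0$, the two lemmas give
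\begin{equation}\label{eq:gap}
\{H(G^t)+\en\}^2\le4\Gamma_t,\qquad \Gamma_t-\Gamma_{t+1}\ge S_t^2/2.
\end{equation}

The \emph{population iteration} is \eqref{eq:update} with $D,T$ in place of $\hat D,\hat T$, with $v=w$ and with $\tau=0$. It is the population EM algorithm. For this iteration we set $\en=0$, replace $\ell_n(G)/n$ by $P_0\log f_G$, and replace $\F_t/n$ by the free energy $P_0\sum_cq_c\log\{w^t_c\phi(Z-\xi^t_c)/q_c\}$ of \cite{nh}. Then Lemma \ref{lem:elbo}(c),(d) and \eqref{eq:gap} hold without error terms, and $\KL(G^t)$ is nonincreasing.

For each fixed $t$, the CAVI iterate converges in probability to the population iterate $G^t_{\rm pop}$, cell by cell. This follows from Lemma \ref{lem:elbo}(b) and the locally uniform law of large numbers. By Lemma \ref{lem:elbo}(c),
\begin{equation}\label{eq:shadow}
\Gamma_{t+1}\le\KL(G^t_{\rm pop})+o_P(1)\qquad\text{for fixed }t\ge1.
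\end{equation}

\section{Convergence of the fitted density}\label{sec:conv}

\subsection{The rate near a finite truth}

\begin{lemma}\label{lem:ident}
Let $G_0$ be finite. Let $r\le1$ be small enough that the closed balls $B_s$ of radius $r$ about the $a_s$ are disjoint. For every probability measure $G$,
\begin{gather*}
\int\min\{1,\min_s|\xi-a_s|^2\}\,dG\le CH(G),\\
|G(B_s)-\pi_s|+\Big|\int_{B_s}(\xi-a_s)\,dG\Big|\le C_rH(G).
\end{gather*}
\end{lemma}

\begin{proof}
Let $\mathcal A$ be the algebra of functions that are a constant plus a Schwartz function with compactly supported Fourier transform. Each $F\in\mathcal A$ equals $\phi*g$ for a bounded $g$. Hence $|\int F\,d(G-G_0)|\le C_F\|f_G-f_0\|_1\le2C_FH(G)$.

Let $\chi$ be the characteristic function of a smooth, symmetric, compactly supported density. The function $\prod_s\{1-\chi(\xi-a_s)\}$ lies in $\mathcal A$ and is comparable to the first integrand. This proves the first bound. Polynomial multiples of $\chi(\delta\xi)$, for small $\delta$, lie in $\mathcal A$ and take any prescribed values and gradients at the $a_s$. Subtract such an interpolant from $\one_{B_s}$, or from a coordinate of $(\xi-a_s)\one_{B_s}$, and apply the first bound to the remainder.
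\end{proof}

\begin{lemma}\label{lem:local}
Let $G_0$ be finite and $\eta>0$. There are constants $\Gamma_*,C_1>0$ such that the following holds for large $n$, and also for the population iteration. Suppose $\Gamma_{t_0}\le\Gamma_*$, and either the model is a DPM or $\min_cw_c^{t_0}\ge2\eta$. Let $t_n\le\infty$ be the first $t\ge t_0$ with $\Gamma_t\le C_1\en^2$. Then
\begin{gather}
t_n-t_0\le C\en^{-2(1-\beta)},\qquad\sum_{t_0\le t<t_n}S_t\le C\,\Gamma_{t_0}^{\beta/2},\label{eq:fast}\\
\sup_{t\ge t_n}H(G^t)\le C\en,\qquad\sum_{t\ge t_n}S_t^2\le C\en^2.\label{eq:after}
\end{gather}
\end{lemma}

\begin{proof}
The bounds \eqref{eq:after} follow from \eqref{eq:gap}. For \eqref{eq:fast}, consider an iteration $t$ with $\Gamma_t\le\Gamma_*$. Unless the model is a DPM, assume $\min_cw^t_c\ge\eta$. We drop the index $t$ and put
\[
h=H(G)+\en,\qquad F=\hat D_G-1,\qquad g=\{\ell_n(G_0)-\ell_n(G)\}/n+C_0\en^2.
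\]
Then $h^2\le4g$ and $\Gamma_{t+1}\le g+C\en^2$, and both $h$ and $S$ are small. On a fixed ball containing the unit balls about the $a_s$, we have $\|F\|_{C^3}\le Ch$. Since $\log x\le x-1$ and $\int F\,dG=0$,
\begin{equation}\label{eq:concave}
g\le\int F\,d(G_0-G)+C_0\en^2.
\end{equation}

\emph{Step 1: small steps make $F$ flat.} By \eqref{eq:update},
\[
v_cF(\xi_c)=w_c^{t+1}-v_c,\qquad v_c\nabla_\psi F(\xi_c)=w_c^{t+1}(\psi_c^{t+1}-\psi_c)+\tau\psi_c^{t+1}/n,
\]
and a similar identity holds for $\theta_k$. Using Lemma \ref{lem:elbo}(b),
\begin{equation}\label{eq:flat}
\begin{split}
v_c|F(\xi_c)|+v_c|\nabla_\psi F(\xi_c)|&\le C(S\sqrt{v_c}+S^2+\en^2),\\
\Big|\sum_jv_{kj}\partial_\theta F(\xi_{kj})\Big|&\le C(S\sqrt{v_k}+S^2+\en^2).
\end{split}
\end{equation}
Fix a small $r$. Let $I_s$ be the set of cells within $r$ of $a_s$, and call the other cells far. For $c\in I_s$ put $e_c=\xi_c-a_s$, and let $m_s=\sum_{I_s}v_c$ and $\mu_s=\sum_{I_s}v_ce_c$. By Lemma \ref{lem:ident}, $\sum v_c|e_c|^2\le Ch$. The far mass, $|m_s-\pi_s|$ and $|\mu_s|$ are at most $C_rh$.

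If the model is not a DPM, there are no far cells and $|e_c|\le C\sqrt h$. In either case the first coordinate of $e_{kj}$ does not depend on $j$, and we call it $e_k^\theta$. Expand $F$ and $\nabla F$ about $a_s$, average over $I_s$, and use \eqref{eq:flat}. This gives
\begin{equation}\label{eq:site}
\begin{split}
|F(a_s)|+|\nabla_\psi F(a_s)|&\le C_r(S+h^2),\\
|\partial_\theta F(a_s)|&\le C_r(S+h^2)\quad\text{under (U)}.
\end{split}
\end{equation}
The second line uses that, under (U), each $I_s$ is a union of whole outer components.

\emph{Step 2: a gradient inequality.} The trapezoid rule states that
\begin{equation}\label{eq:trap}
F(x)-F(y)=\tfrac12\{\nabla F(x)+\nabla F(y)\}\cdot(x-y)+O(\|F\|_{C^3}|x-y|^3).
\end{equation}
Applying it between $a_s$ and each $\xi_c$ with $c\in I_s$ yields
\begin{align*}
\int F\,d(G-G_0)={}&\sum_{\rm far}v_cF(\xi_c)+\sum_s(m_s-\pi_s)F(a_s)\\
&+\frac12\sum_s\sum_{I_s}v_c\nabla F(\xi_c)\cdot e_c+\frac12\sum_s\nabla F(a_s)\cdot\mu_s+O(rh^2).
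\end{align*}
The constant in $O(rh^2)$ does not depend on $r$. Set aside $J=\sum_s\partial_\theta F(a_s)\mu_s^\theta$. By \eqref{eq:flat} and \eqref{eq:site}, what remains of the four sums is at most $C_r(S\sqrt h+S^2+\en^2+h^3)$ in absolute value. Under (U) the same bound holds for $J$.

Suppose (U) fails. One of the $N+1$ intervals $(h^{1-i\beta},h^{1-(i+1)\beta}]$, $0\le i\le N$, contains none of the numbers $|e_k^\theta|$. Write it as $(\delta,\delta h^{-\beta}]$, so that $h\le\delta\le h^{3/4}$. Split $J$ according to whether $|e_k^\theta|\le\delta$.

For such $k$, replace $\partial_\theta F(a_s)$ by $\partial_\theta F(\xi_{kj})+O(h^{3/2})$ and use \eqref{eq:flat}. These $k$ contribute $O(\delta(S+h^{3/2}))$. The other $k$ contribute $O_r(\delta)$ in total to $\mu_s^\theta$, because $|\mu_s|\le C_rh$. If one of them has a cell $c\in I_s$, then $F(\xi_c)=F(a_s)+\nabla F(a_s)\cdot e_c+O(h^2)$. With \eqref{eq:flat} and \eqref{eq:site}, this gives $|\partial_\theta F(a_s)|\le C_r(S+h^2)h^\beta/\delta$. Hence $|J|\le C_r(S+h^2)h^\beta$.

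In both cases \eqref{eq:concave} becomes
\[
g\le C_r(Sh^\beta+S^2+\en^2+h^{2+\beta})+Crh^2.
\]
Choose $r$ and then $\Gamma_*$ small. Using $h^2\le4g$ and Young's inequality, we obtain
\begin{equation}\label{eq:loj}
\Gamma_{t+1}\le C\big(S_t^{2/(2-\beta)}+\en^2\big).
\end{equation}

\emph{Step 3: summation.} Let $C_1$ be twice the constant in \eqref{eq:loj}. If $\Gamma_{t+1}>C_1\en^2$, then $\Gamma_t-\Gamma_{t+1}\ge\kappa\Gamma_{t+1}^{2-\beta}$. So at most $Cx^{\beta-1}$ iterations $t<t_n$ have $\Gamma_t\in(x,2x]$. Over these iterations $\sum S_t^2\le4x$, and therefore $\sum S_t\le Cx^{\beta/2}$. Summing over dyadic $x$ gives \eqref{eq:fast}.

If the model is not a DPM, this argument applies until a weight first falls below $\eta$. But $|w_c^{t+1}-w_c^t|\le2S_t$, so for small $\Gamma_*$ that does not happen by time $t_n$.
\end{proof}

\subsection{Global convergence on the line}

Call a finitely supported $G$ \emph{stationary} if $D_G=1$ and $\nabla D_G=0$ at each of its atoms.

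\begin{lemma}\label{lem:limit}
For a DPM, the weak limit points of the population iteration form a nonempty compact set $\Omega$. Each $G\in\Omega$ is stationary and has $\KL(G)=\lim_t\KL(G^t)$.
\end{lemma}

\begin{proof}
By Jensen's inequality, $\int|\xi|^2dG^t\le P_0|Z|^2$ for $t\ge1$. The measures with this moment bound form a weakly compact set, on which $f_G(z)\ge\kappa\phi(z)e^{-C|z|}$. By dominated convergence, $\KL(G)$, $D_G$ and the derivatives of $D_G$ are continuous in $G$ on this set, locally uniformly in $\xi$. Each atom of a limit point is a subsequential limit of means whose weights stay bounded below. Since $S_t\to0$ by \eqref{eq:gap}, stationarity follows from \eqref{eq:update}.
\end{proof}

We need the variation diminishing property of the normal kernel \cite{karlin}. Let $\sigma\ne0$ be a signed measure on $\R$ of at most exponential growth. Suppose $\R$ splits into $s+1$ intervals, possibly single points, on each of which $\sigma$ has one sign. Then $\phi*\sigma$ has at most $s$ real zeros, counted with multiplicity. The next lemma applies this in the manner of \cite{shaked,lr}.

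\begin{lemma}\label{lem:tp}
Let $d=1$, and let $G\ne G_0$ be stationary with $m$ atoms. Then $G_0$ gives positive mass to each of the $m+1$ open intervals determined by these atoms. Moreover, $D_G''>0$ at the atoms and $D_G>1$ everywhere else.
\end{lemma}

\begin{proof}
The atoms and the intervals split $\R$ into $2m+1$ pieces, on each of which $G_0-G$ has one sign. So $f_0-f_G$ has at most $2m$ zeros. The same is then true of $D_G-1=\phi*\{(f_0-f_G)/f_G\}$. This function has a multiple zero at every atom. Hence those zeros are exactly double and there are no others.

If $G_0$ missed one of the intervals, the bound would improve to $2m-1$, which is impossible. In particular, $G_0$ has mass beyond both extreme atoms. So $f_0/f_G$, and with it $D_G$, tends to infinity at $\pm\infty$. This fixes the sign of $D_G-1$.
\end{proof}

\begin{theorem}\label{thm:line}
Let $d=1$ and let the model be a DPM. Take any start, and let $m$ be its number of distinct means.
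\begin{enumerate}
\item[(a)] If $G_0$ has $K\le m$ atoms, then with probability tending to one,
\[
\sup_{t\ge\sqrt n}H(G^t)\le C\sqrt{\log n/n}.
\]
\item[(b)] If $G_0$ is any probability measure on $[-L,L]$, with $L>0$, then with probability tending to one,
\[
\sup_{t\ge\sqrt n}H^2(G^t)\le C_L(2L)^{2m}/\sqrt{(2m)!},
\]
where $C_L$ depends only on $L$.
\end{enumerate}
\end{theorem}

\begin{proof}
We first study the population iteration. Components with equal means move together, so we merge them. The map $T_G$ is strictly increasing, so the $m$ means remain distinct and ordered. We claim that
\begin{equation}\label{eq:claim}
\KL(G^t)\to0,\quad\text{or some }G\in\Omega\text{ has exactly }m\text{ atoms.}
\end{equation}

Suppose not. Then Lemma \ref{lem:tp} applies to every $G\in\Omega$, and the set of atoms $A(G)$ has fewer than $m$ points. This set is both the support of $G$ and the zero set of $D_G-1$. It lies in the interior of $[a_-,a_+]$, the convex hull of the support of $G_0$. Hence $A(G)$ is continuous on $\Omega$ in the Hausdorff metric. By compactness there are $r,\kappa>0$ such that, for all $G\in\Omega$:
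\begin{itemize}
\item $A(G)\subset[a_-+2r,a_+-2r]$;
\item $(\log D_G)''\ge2\kappa$ within $3r$ of $A(G)$;
\item $D_G\ge1+2\kappa$ at distance at least $r$ from $A(G)$.
\end{itemize}
The third property uses the first, which makes $D_G\to\infty$ at $\pm\infty$ uniformly on $\Omega$.

Let $\bar G^t\in\Omega$ be nearest to $G^t$ in the bounded Lipschitz metric, and let $A_t=A(\bar G^t)$. Then $D_{G^t}-D_{\bar G^t}\to0$ locally in $C^2$. Since $S_t\to0$, the Hausdorff distance between $A_t$ and $A_{t+1}$ tends to zero. Call a component \emph{outside} if its mean is at distance at least $r$ from $A_t$. The total weight of the outside components tends to zero. In what follows $t$ is large and $T=T_{G^t}$.

\emph{Outside components stay outside.} If $a\in A_t$ and $\xi\ge a+r$, then $T(\xi)\ge T(a+r)\ge a+r+\kappa r$. The symmetric statement holds on the left. The set $A_t$ moves by less than $\kappa r$ per iteration.

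\emph{Some component is eventually outside.} Otherwise, at every iteration two means lie within $r$ of the same point of $A_t$, so the smallest gap is below $2r$. But consecutive means satisfy
\[
T(\xi_{k+1})-T(\xi_k)\ge(1+\kappa)\min\{\xi_{k+1}-\xi_k,2r\}.
\]
So the smallest gap grows geometrically, which is a contradiction.

\emph{The outside weight cannot vanish.} An outside component that remains in $[a_-,a_+]$ has its weight multiplied by at least $1+\kappa$ at each iteration, which is impossible. By symmetry, we may therefore assume that the set $\mathcal R$ of components with mean at least $\max A_t+r$ is eventually nonempty. This set can only grow, so it is eventually constant. Let $W^t>0$ be its total weight, and split $f_{G^t}=f_{\mathcal R}+f_{\rm rest}$ accordingly.

The means in $f_{\rm rest}$ are at most $a_+-r$. Given $\Lambda$, we can therefore choose $R$, not depending on $t$, such that
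\[
f_0(z)\ge\Lambda f_{\rm rest}(z)\quad\text{and}\quad f_0(z)\ge\Lambda P_0(Z-z-1)_+\qquad(z\ge R-3).
\]
Consider a component of $\mathcal R$ with weight $w$ and mean $\xi\ge R$. It was produced by an allocation probability $0\le q\le1$ with $P_0q=w$ and $P_0(qZ)=w\xi$. Thus
\[
w=P_0\{q(Z-\xi+1)\}\le P_0(Z-\xi+1)_+.
\]
On $[\xi-3,\xi-2]$ we then have $f_0\ge\Lambda w$ and $f_{\mathcal R}\ge\phi(3)w$. It follows that
\[
W^{t+1}\ge\int_{\xi-3}^{\xi-2}\frac{f_{\mathcal R}f_0}{f_{\mathcal R}+f_{\rm rest}}\ge\tfrac12\Lambda\phi(3)w.
\]
For large $t$, the components of $\mathcal R$ with mean below $R$ have their weights multiplied by at least $1+\kappa$. Therefore
\[
W^t\le\Big(\frac1{1+\kappa}+\frac{2m}{\Lambda\phi(3)}\Big)W^{t+1}\le W^{t+1}
\]
if $\Lambda$ is large. This contradicts $W^t\to0$ and proves \eqref{eq:claim}.

In case (a), a stationary $G\ne G_0$ with $m$ atoms would require $K\ge m+1$, by Lemma \ref{lem:tp}. So $\KL(G^t_{\rm pop})\to0$. By \eqref{eq:shadow}, there is a fixed $t_0$ such that $\Gamma_{t_0}\le\Gamma_*$ with probability tending to one. Lemma \ref{lem:local} with $\beta=1/2$ gives (a), since $1/\en=o(\sqrt n)$.

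In case (b), suppose the limit of $\KL(G^t_{\rm pop})$ is positive, and take $G\in\Omega$ with $m$ atoms. They lie in $[-L,L]$, so $f_0/f_G\le e^{2L|z|+L^2/2}$. The Hermite polynomial $\phi^{(2m)}/\phi$ has norm $\sqrt{(2m)!}$ in $L^2(\phi)$. By Cauchy--Schwarz, $|D_G^{(2m)}|\le C_L\sqrt{(2m)!}$ on $[-L,L]$. Since $D_G-1$ has $2m$ zeros there,
\[
\KL(G)\le\int(D_G-1)\,dG_0\le C_L(2L)^{2m}/\sqrt{(2m)!}.
\]
Now \eqref{eq:gap} and \eqref{eq:shadow} give (b), after enlarging $C_L$. They also give (b) when the limit is zero.
\end{proof}

\begin{Remark}
The proof shows that population EM with unknown weights converges to a $K$-component truth on the line from every start with at least $K$ distinct means. The local maxima of \cite{jin} arise in a model whose weights are held fixed.
\end{Remark}

\subsection{A trap in the plane}

On the line, the atoms of a wrong stationary point sit at minima of $D_G$, so nearby components are pushed apart. In the plane they can all sit at local maxima.

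\begin{lemma}\label{lem:trap}
On $\R^2$ there are a finite $G_0$ and a stationary $G_*\ne G_0$ with six atoms such that $\nabla^2D_{G_*}$ is negative definite at each atom.
\end{lemma}

\begin{proof}
Identify $\R^2$ with $\mathbb C$. Call a function or measure invariant if it is unchanged by conjugation and by rotation through $2\pi/3$. The invariant polynomials of degree at most five are spanned by
\[
Q_0=1,\quad Q_2=|z|^2,\quad Q_3=\operatorname{Re}z^3,\quad Q_4=|z|^4,\quad Q_5=|z|^2\operatorname{Re}z^3,
\]
and $Q_j(x)=x^j$ on the real axis. Let $A$ consist of the six points in the orbits of $4$ and $-3$, and put
\[
Q=Q_5-8Q_4-11Q_3+162Q_2-864.
\]
On the real axis $Q(x)=(x-4)^2(x+3)^2(x-6)$, so $Q$ and $\nabla Q$ vanish on $A$. The Hessians at $4$ and $-3$ are $\operatorname{diag}(-196,-180)$ and $\operatorname{diag}(-882,-54)$. We will make $D_{G_*}-1$ close to a positive multiple of a rescaled copy of $Q$.

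The linear coefficient of $(x-4)^2(x+3)^2$ is $24\neq0$. Therefore:
\begin{quote}
$(*)$ No nonzero combination of $1,x^2,x^3,x^4$ has double zeros at both $4$ and $-3$.
\end{quote}
Let $\mathbf m(x)=(1,x^2,x^3,x^4,x^5)$. The convex cone generated by all the $\mathbf m(x)$, together with $-\mathbf m(4)$ and $-\mathbf m(-3)$, is $\R^5$. Otherwise a separating functional would give a nonzero, nonnegative polynomial with no linear term that vanishes at $4$ and $-3$. Its degree would be at most four, contrary to $(*)$.

Choose real $x_1,\dots,x_5\notin\{4,-3\}$ such that the $\mathbf m(x_i)$ are independent, and let $A'$ be the union of their orbits. Write $-\sum_i\mathbf m(x_i)$ as an element of the cone and symmetrize. This gives a finitely supported invariant signed measure $\sigma_+$ that is nonnegative off $A$, is positive at each point of $A'$, and annihilates all polynomials of degree at most five.

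For $j\in\{0,2,3,4,5\}$, take an invariant signed measure $\sigma_j$ on $A'$ that annihilates $Q_l$ for $l\ne j$ but not $Q_j$. By invariance it annihilates all polynomials of degree below $j$. Also $\int(\xi\cdot z)^j\,d\sigma_j(z)/j!$ is a nonzero invariant form of degree $j$, and we scale $\sigma_j$ to make it equal to $Q_j(\xi)$. Now add a large multiple of $\sigma_+$ to $\sigma_5$. This preserves these properties and makes $\sigma_5$ nonnegative off $A$ and positive on $A'$.

Let $G_*$ be uniform on $\lambda A$ for a small $\lambda>0$, and define
\[
F_\sigma(\xi)=\int\mathcal K_\lambda(\xi,\lambda z)\,d\sigma(z),\qquad
\mathcal K_\lambda(\xi,\xi')=\int\frac{\phi(y-\xi)\phi(y-\xi')}{f_{G_*}(y)}\,dy.
\]
The kernel is jointly smooth in $(\lambda,\xi,\xi')$, and $\mathcal K_0=e^{\xi\cdot\xi'}$. As $\lambda\to0$, the invariant functions $E_j=\lambda^{-j}F_{\sigma_j}$ therefore converge to $Q_j$ locally in $C^5$. Add to each $E_j$ a combination of $E_0,E_2,E_3,E_4$ with $o(1)$ coefficients, so that the result $\tilde E_j$ has the same Taylor polynomial of degree four at $0$ as $Q_j$. Then $\lambda^{-j}\tilde E_j(\lambda\,\cdot)\to Q_j$ locally in $C^2$.

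By $(*)$, there are coefficients $y_j$, with $y_5=1$ and converging to those of $Q$, such that
\[
Q^\lambda(z)=\sum_jy_j\lambda^{-j}\tilde E_j(\lambda z)
\]
has double zeros at $4$ and $-3$ along the real axis. By invariance, $Q^\lambda$ and its gradient vanish on $A$. Its Hessians there are negative definite for small $\lambda$. Collecting powers of $\lambda$ gives
\[
\lambda^{10}Q^\lambda(z)=F_\sigma(\lambda z),\qquad\sigma=\sigma_5+\sum_{j\le4}O(\lambda)\sigma_j.
\]
So $\sigma$ is nonnegative off $A$ for small $\lambda$. Its total mass is $\int F_\sigma\,dG_*=0$.

Fix such a $\lambda$, and let $\sigma^\lambda$ be the image of $\sigma$ under $z\mapsto\lambda z$. For small $\delta>0$, $G_0=G_*+\delta\sigma^\lambda$ is a probability measure, and $D_{G_*}=1+\delta F_\sigma$.
\end{proof}

\begin{theorem}\label{thm:plane}
Let $d=2$. There are a finite $G_0$ and $h_0>0$ with the following property. For every $N\ge6$, all $M_1,\dots,M_N$ and every specification of the concentrations, there are $\tau_0>0$ and a nonempty open set of starts such that, for each of these starts and each $\tau\in(0,\tau_0]$,
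\[
\Pr\Big(\inf_{t\ge0}H(G^t)\ge h_0\Big)\to1.
\]
\end{theorem}

\begin{proof}
Take $G_0$ and $G_*$ from Lemma \ref{lem:trap}, and put $h_0=H(G_*)/2$. Let $\zeta_1,\dots,\zeta_6$ be the atoms of $G_*$. The Jacobian of $T_{G_*}$ at $\zeta_s$ has eigenvalues in $(0,1)$. So we can fix $r,\kappa>0$ such that, on the closed ball $B_s$ of radius $r$ about $\zeta_s$, we have $D_{G_*}\le1$ and $T_{G_*}$ is $(1-4\kappa)$-Lipschitz. Let $B=[-L,L]^2$, where $[-L+1,L-1]^2$ contains every $B_s$.

If $G$ is supported on $\bigcup_sB_s$, then
\[
\KL(G_*)-\KL(G)\le P_0(f_G/f_{G_*}-1)=\int(D_{G_*}-1)\,dG\le0,
\]
and the first inequality is strict unless $G=G_*$. Call $G$ $\delta$-good if it is supported on $B$, puts mass at least $1-\delta$ on $\bigcup_sB_s$, and has $\K L(G)\le\KL(G_*)+\delta$. By compactness, $\delta$-good measures converge weakly to $G_*$ as $\delta\to0$. Using \eqref{eq:dev}, fix $\delta$ such that, for large $n$, every $\delta$-good $G\in\mathcal G_n$ has these properties:
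\begin{itemize}
\item $H(G)\ge h_0$, and $\hat D_G+|\hat T_G|\le C$ on $B$;
\item $|\hat T_G(\zeta_s)-\zeta_s|\le\kappa r$, and $\hat T_G$ is $(1-3\kappa)$-Lipschitz on $B_s$.
\end{itemize}

Assign each outer component $k$ to an atom $\zeta_{s(k)}$, using all six atoms. Put all its cells at that atom, with positive weights that reproduce $G_*$. Our starts are a small neighborhood of this configuration, on which $\KL(G^0)<\KL(G_*)+\delta/2$.

Call a cell \emph{dead} at time $t$ if $nw_c^t\le\sqrt\tau$, and \emph{live} otherwise. We show by induction that all means lie in $B$, and that the live cells of component $k$ lie in $B_{s(k)}$ and within $\kappa r$ of each other. This holds at $t=0$.

Suppose it holds at $t$. We have $\KL(G^1)\le\KL(G^0)+o_P(1)$, and $\ell_n(G^t)\ge\F_2\ge\ell_n(G^1)-O(\log n)$ for $t\ge2$. The dead cells have mass $O(1/n)$. By the uniform law of large numbers for $\ell_n/n$ over mixtures with means in $B$, the measure $G^t$ is $\delta$-good. This holds on an event that does not depend on $t$ and has probability tending to one. The constants below do not depend on $\tau$.

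By Lemma \ref{lem:elbo}(b), a dead cell has $v_c^t\le Cn^{-1}e^{-1/(4\sqrt\tau)}$. For small $\tau$ its next count is at most $\tau^2$. It therefore stays dead, and it contributes $O(\tau)$ to the means in \eqref{eq:update}. Since $\hat T_{G^t}$ maps each $B_s$ into itself, all the new means lie in $B$.

Now let $c=(k,j)$ be live at time $t+1$. Up to $O(\sqrt\tau)$, its new $\psi$ equals $\hat T_{G^t}^\psi(\xi_c^t)$, and its new $\theta$ is an average of $\hat T_{G^t}^\theta$ over the previously live cells of component $k$. Hence
\[
|\xi_c^{t+1}-\zeta_{s(k)}|\le(1-3\kappa)r+\kappa r+\kappa r+O(\sqrt\tau)\le r.
\]
Two such cells share $\theta_k$, so their new distance is at most $(1-3\kappa)\kappa r+O(\sqrt\tau)\le\kappa r$. This completes the induction for small $\tau$.
\end{proof}

\section{Pruning of surplus components}\label{sec:prune}

\subsection{Balanced starts}

Let $G_0$ be finite. An \emph{exact representation} is a configuration $(w^*,\xi^*)$ of the truncated model with all weights positive and $\sum_cw_c^*\delta_{\xi_c^*}=G_0$. If there are more than $K$ cells, some of them are duplicates. A start is \emph{balanced} if its population iteration converges to an exact representation.

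\begin{lemma}\label{lem:balanced}
The balanced starts form an open set that contains every exact representation. If $K=1$ and the model is a DPM, then every start is balanced, in any dimension.
\end{lemma}

\begin{proof}
An exact representation is a fixed point of the population iteration. By Lemma \ref{lem:local}, an iteration that comes close enough to one has finite length and weights bounded below. By \eqref{eq:loj} it has $\Gamma_t\to0$. So it converges to an exact representation. Openness follows from continuity of the iteration map.

Let $K=1$ and let the model be a DPM. Then $f_G/f_0$ is a mixture of exponentials, so $f_0/f_G$ is log-concave. Convolution preserves log-concavity \cite{prekopa}, so $\varphi=\log D_G$ is concave. A stationary $G$ therefore has $D_G\le1$ everywhere. Since $D_G(a_1)=\int f_0^2/f_G$, this forces $G=G_0$. By Lemmas \ref{lem:limit} and \ref{lem:local}, $\KL(G^t)\to0$ and $\sum_tS_t<\infty$. In particular, the weights converge.

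Some component $l$ has a positive limiting weight, and so $\sum_t|\xi_l^{t+1}-\xi_l^t|<\infty$. For another component $k$, put $e^t=\xi^t_k-\xi^t_l$. Because $-I\preceq\nabla^2\varphi\preceq0$, the norm $|e^t|$ is nonincreasing and
\[
\varphi(x)-\varphi(y)\ge\nabla\varphi(x)\cdot(x-y)+\tfrac12|\nabla\varphi(x)-\nabla\varphi(y)|^2.
\]
Taking $x=\xi_k^t$ and $y=\xi_l^t$ gives
\[
\log\frac{w_k^{t+1}}{w_l^{t+1}}-\log\frac{w_k^t}{w_l^t}\ge\tfrac12\big(|e^{t+1}|^2-|e^t|^2\big)-|e^0|\,|\xi_l^{t+1}-\xi_l^t|.
\]
Summing over $t$ shows that $w_k^t$ is bounded below. So all the means converge as well.
\end{proof}

\subsection{The limit of the weights}

Take a balanced start with limit $(w^*,\xi^*)$, and let $I_s=\{c:\xi^*_c=a_s\}$. In \eqref{eq:b}, replace each random concentration by
\begin{equation}\label{eq:alpha}
\alpha_0(w)=\frac{\gamma_1+N-1}{\gamma_2-\log w_N},\qquad
\alpha_k(w)=\frac{\gamma_1+M_k-1}{\gamma_2-\log(w_{kM_k}/w_k)}.
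\end{equation}
Let $\bar w(u)$ solve
\begin{equation}\label{eq:ode}
\frac{d\bar w_c}{du}=\bar w_c\Big\{b_c(\bar w)-\frac1{\pi_s}\sum_{c'\in I_s}\bar w_{c'}b_{c'}(\bar w)\Big\}\quad(c\in I_s),\qquad\bar w(0)=w^*.
\end{equation}
The right side is smooth and bounded for positive weights. So the solution exists until the first time $u_*\in(0,\infty]$ at which a weight vanishes. The equation involves neither the sample, nor the locations $a_s$, nor $\tau$.

\begin{theorem}\label{thm:ode}
Let $G_0$ be finite, let the start be balanced, and let $k_n\to\infty$.
\begin{enumerate}
\item[(a)] With probability tending to one, $H(G^t)\le C\en$ for all $t\ge n^{1-\beta}$. If $k_n\le k_n'=o(n/\log n)$, then
\[
\sup_{k_n\le t\le k_n'}|w^t-w^*|\to0\quad\text{in probability.}
\]
\item[(b)] Under (U), for every $0<u<u_*$,
\begin{equation}\label{eq:conv}
\sup_{k_n\le t\le un}|w^t-\bar w(t/n)|\to0\quad\text{in probability.}
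\end{equation}
\item[(c)] Suppose the model is a DPM, $d\ge2$, and $\alpha_0<(d+1)/2$ is fixed. Continue $\bar w$ past each extinction by keeping vanished weights at zero and imposing \eqref{eq:ode} on the others, with vanished cells removed from $I_s$. Then \eqref{eq:conv} holds for every finite $u>0$. After a finite time $\bar w$ is constant. It then either has exactly $K$ positive weights, or equals the unique equilibrium with its support, which is repelling.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Given $\delta>0$, use \eqref{eq:shadow} and apply Lemma \ref{lem:local} at a large fixed time $t_0$. With probability tending to one, $t_n\le n^{1-\beta}$, and $(w^t,\xi^t)$ is within $\delta$ of $(w^*,\xi^*)$ for $t_0\le t\le t_n$. By \eqref{eq:after} and Cauchy--Schwarz,
\begin{equation}\label{eq:speed}
\sum_{t_n\le t<t'}S_t\le C\en\sqrt{t'}.
\end{equation}
The right side tends to zero if $t'=o(n/\log n)$. Since $\delta$ is arbitrary, (a) follows.

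(b) Let $t\ge t_n$ and $F=\hat D_{G^t}-1$, so that $\|F\|_{C^3}\le C\en$ near the $a_s$. Fix $\eta>0$, and let $c=(k,j)$ have weight at least $\eta$. Unless the model is a DPM, assume that all weights are at least $\eta$. By Lemma \ref{lem:ident} and (U), the cells of component $k$ lie within $C\sqrt{\en}$ of a single atom $a_s$. Since $S_t\le C\en$, this atom does not change while the weights stay above $\eta$.

We must show that the likelihood has a negligible effect on the ratios of duplicate weights over order $n$ iterations. Let $\bar\xi_k=\sum_j(v_{kj}/v_k)\xi_{kj}$. By \eqref{eq:flat}, \eqref{eq:site} and an expansion of $\nabla F$ about $\bar\xi_k$,
\[
|\nabla F(a_s)|+|\nabla F(\bar\xi_k)|+|\nabla_\psi F(\xi_c)|\le C(S_t+\en^2).
\]
Apply \eqref{eq:trap} from $a_s$ to $\bar\xi_k$, and then from $\bar\xi_k$ to $\xi_c$. The second segment changes only $\psi$. We obtain
\[
|F(\xi_c)-F(a_s)|\le C\big(\en^{1/2}S_t+\en^{5/2}\big).
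\]
For two such cells $c,c'$ near the same atom, \eqref{eq:update} and Lemma \ref{lem:elbo}(a) now give
\begin{equation}\label{eq:euler}
\log\frac{w_c^{t+1}}{w_{c'}^{t+1}}-\log\frac{w_c^t}{w_{c'}^t}
=\frac{b_c(w^t)-b_{c'}(w^t)}n+O\big(\en^{1/2}S_t+\en^{5/2}\big).
\end{equation}
For $t>t_n$, the random concentrations used here equal \eqref{eq:alpha} at $w^t$ up to $O(\en)$, by \eqref{eq:digamma}. This difference is absorbed by the error term, and the single iteration $t=t_n$ adds only $O(1/n)$. By \eqref{eq:speed}, the errors over $t_n\le t\le un$ sum to
\[
O\big(\sqrt n\,\en^{3/2}+n\en^{5/2}\big)=O\big(n^{-1/4}\log^{5/4}n\big).
\]
Also $\sum_{I_s}w^t_c=\pi_s+O(\en)$ by Lemma \ref{lem:ident}.

The totals over the $I_s$ and the log ratios within them are smooth coordinates for positive weights. In these coordinates, \eqref{eq:ode} keeps the totals at $\pi_s$ and gives the log ratios the derivatives $b_c-b_{c'}$. Thus \eqref{eq:euler} is its Euler scheme with step $1/n$ and total error $o(1)$. Choose $\eta$ below half the smallest weight of $\bar w$ on $[0,u]$. Gronwall's inequality gives $|w^t-\bar w(t/n)|\le C\delta+o(1)$ until time $un$ or until a weight falls below $\eta$. For small $\delta$ the latter cannot occur first. Letting $\delta\to0$ proves (b).

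(c) For a DPM, \eqref{eq:b} reduces to
\[
b_k(w)=\frac{\alpha_0\one\{k=N\}-(d-1)/2}{w_k}-\sum_{l\le k}\frac1{w_{\ge l}}.
\]
Since $w_{\ge N}=w_N$, our assumptions give $-C\le w_kb_k\le-\kappa$.

We first show that small weights stay small. Put $\Lambda=4N/\min_s\pi_s$, and let $\eta$ be small. Suppose that $w_k^t$ rises from at most $\eta$ to more than $\Lambda\eta$ between times $t_n$ and $un$. Steps are $o(1)$, so during such a rise there is a passage from at most $\eta$ to above $\Lambda\eta$ that stays within $[\eta/2,\Lambda\eta]$ until its last step. During this passage $\xi_k^t$ stays near one atom $a_s$.

At each of these times, the heaviest component $l$ near $a_s$ has weight at least $\pi_s/(2N)$. So $b_k<b_l$ if $\eta$ is small. By \eqref{eq:euler}, the ratio of $w_k^t$ to the largest weight near $a_s$ grows by a factor of at most $1+o(1)$ during the passage. This gives $w_k^t\le(\frac12+o(1))\Lambda\eta$ at its end, a contradiction.

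Now apply (b) up to a time just before $u_*$, when the weights that vanish at $u_*$ are below $\eta$. They remain below $\Lambda\eta$ up to time $un$. Setting them to zero changes the totals and the drifts $b_k$ of the survivors by $O(\eta)$, as long as the survivors are bounded below. The survivors satisfy \eqref{eq:euler}, so the Gronwall argument applies again. Letting $\eta\to0$ extends \eqref{eq:conv} up to the next extinction. There are at most $N-K$ extinctions.

It remains to describe $\bar w$. Fix a support with more than $K$ cells, and fix the totals $\pi_s$. On this face $b$ is the gradient of
\[
U(w)=\sum_{k:\,w_k>0}\Big(\alpha_0\one\{k=N\}-\frac{d-1}2\Big)\log w_k-\sum_{l:\,w_{\ge l}>0}\log w_{\ge l}.
\]
After combining the terms in $\log w_N$, every logarithm has a negative coefficient. So $U$ is strictly convex and tends to infinity at the boundary of the face. It increases strictly along \eqref{eq:ode}, except at its minimizer. The minimizer is therefore the only equilibrium, and it is repelling. Every other solution leaves each compact subset of the face. Once a weight is small, its derivative is at most $-\kappa/2$, so an extinction occurs in finite time.
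\end{proof}

\subsection{Consequences for choosing $N$ and $M_k$}

\emph{An exact pruning time.} Fit a DPM with $N=2$ and $\alpha_0=1$ to a single normal in dimension $d\ge2$. Every start is balanced, and \eqref{eq:ode} becomes $\bar w_1'=(d-1)(\bar w_1-\frac12)$. Suppose $w_1^*\ne w_2^*$, and let $0<\eta<\min(w^*_1,w^*_2)$. After the initial transient, the smaller weight first reaches $\eta$ at iteration
\[
\{1+o_P(1)\}\,\frac n{d-1}\log\frac{1-2\eta}{|w_1^*-w_2^*|}.
\]
Each iteration uses all $n$ observations, so this takes order $n^2$ operations. The density was already fitted after $\sqrt n$ iterations. For comparison, $n$ sweeps is also the time scale found in \cite{amz} for the cluster frequencies of a marginal Gibbs sampler that targets the prior.

\emph{Estimated concentrations.} The rule of \cite{bd} sets the outer truncation to about $1+\hat\alpha_0\log(n/\epsilon_\theta)$, where $\epsilon_\theta$ is an error tolerance. Suppose that $\hat\alpha_0$ is the variational mean from a CAVI run with working truncation $N$, begun at a balanced start and stopped after $1\ll t\ll n/\log n$ iterations. By Theorem \ref{thm:ode}(a) and \eqref{eq:digamma},
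\[
\hat\alpha_0\to\frac{\gamma_1+N-1}{\gamma_2-\log w_N^*}\quad\text{in probability.}
\]
For a single normal and $N\ge2$, every value in $(0,(\gamma_1+N-1)/\gamma_2)$ is the limit for some start. Equal outer weights give $(\gamma_1+N-1)/(\gamma_2+\log N)$. So a pilot run of this length can reflect the working truncation and the start rather than the number of clusters. By \eqref{eq:alpha}, the same holds for the inner concentrations and the $M_k$.

\emph{Unequal inner truncations.} Summing \eqref{eq:b} gives
\[
\sum_jw_{kj}b_{kj}=\frac{1-dM_k}2+\alpha_0\one\{k=N\}-w_k\sum_{l\le k}\frac1{w_{\ge l}}.
\]
Under (U), the outer weights therefore follow a closed equation up to $u_*$, and the inner concentrations do not enter it. For $K=1$, $N=2$ and $\alpha_0=1$ this equation is
\[
\bar w_1'=\frac{dM_2-1}2\,\bar w_1-\frac{dM_1-1}2\,\bar w_2.
\]
From equal outer weights, the component with the larger inner truncation loses mass.

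\section{Discussion}\label{sec:disc}

For unit-variance normal location kernels, we have separated two tasks expected of VB. Fitting a finite mixture on the line succeeds from every start with enough distinct means, within $\sqrt n$ iterations. In the plane, with a diffuse base measure, it can fail however large the truncation is. Pruning from a balanced start takes at least order $n/\log n$ iterations. Under (U) it is described by a deterministic equation on the time scale $n$. This gives a reason to use merge moves such as those of \cite{hs} before reading cluster counts or concentrations from a variational fit.

The results hold the truth, the truncation and the start fixed as $n$ grows. We have not bounded the length of the initial transient in Theorem \ref{thm:line}, or the sample size at which the theorem takes effect, in terms of the separation of the atoms. The trap in Theorem \ref{thm:plane} uses heavily overlapping components, and we make no claim about how often a random start falls into it.

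Several questions remain. Our kernels have no regression slopes and no unknown variances. Without (U) we have only the lower bound on the pruning time, because a shared outcome mean can couple the weights to the sample. It is also open whether almost every start with at least $K$ components on the line is balanced.

\end{document}
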